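# Dense and Diverse Goal Coverage at Rate 1/K³ with a KL-Regularized RL Subroutine

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh, Saket and Raghuveer formulate multi goal reinforcement learning as the maximization of return plus a Gini measure of goal diversity. Their algorithm has optimization error $O(1/K)$ after $K$ rounds, each consisting of one call to an RL subroutine and one batch of trajectories. For finite MDPs, we reduce this error to $O(\Lambda^2/K^3)$, where $\Lambda=\log|\mathcal A|/(1-\gamma)$, using a KL-regularized subroutine. With an unregularized subroutine we obtain $O(\min\{1/K,C/K^2\})$ under concentrability $C$. Neither rate depends explicitly on the number of states or goals. Subroutine and sampling errors add terms that do not accumulate over rounds, and Fitted-Q Iteration supplies the required accuracy under concentrability and small inherent Bellman error. We also prove a lower bound for methods that only choose goal rewards and regularization, observe goal visits, and mix the returned policies. For such methods the cubic rate is optimal up to a factor $\log^2K$ when batches have polynomial size, $\gamma\ge1/2$, $|\mathcal A|\ge40K$ and $\log K\lesssim\Lambda\le K$.

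## 1 Introduction

An agent that maximizes return has no reason to visit a second goal once it has found a convenient one. When the variety of successful outcomes matters, this calls for a different objective. Singh et al. (2025) propose

$$Z(\bar\pi)=\sum_{s\in\mathcal S^+}\Big(d[\bar\pi](s)-\tfrac12d[\bar\pi](s)^2\Big),$$

where $\mathcal S^+$ is the set of goal states and $d[\bar\pi]$ is the discounted state distribution of a policy mixture.

Their algorithm, DDGC, is a Frank–Wolfe method. Each round samples $N_T$ trajectories of length $H$, lowers the rewards of frequently visited goals, and calls a batch RL subroutine. For fixed $\gamma$ and subroutine error $\eta$, their main theorem bounds the optimality gap by

$$O\Big(\frac1K+\eta+\gamma^H+\sqrt{\frac{\log(K/\delta)}{N_T}}\Big).$$

A round requires both training and running a policy, so the dependence on $K$ matters. This paper studies how small the first term can be made.

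**Our Contributions.** We give one algorithm with two modes, for finite MDPs.

1. With a KL-regularized subroutine that is $\eta$-accurate in the sense of Section 2, the gap is
$$O\Big(\frac{\Lambda^2}{K^3}+\eta+\Lambda^{4/5}\eta^{6/5}+\gamma^{2H}+\frac{\log(eK/\delta)}{N_T}\Big).$$
Thus optimization error $\epsilon$ takes $O(\Lambda^{2/3}\epsilon^{-1/3})$ rounds. Standard smoothing and acceleration would take $\tilde O(\sqrt{\Lambda/\epsilon})$.
2. With an unregularized subroutine, as in DDGC, the first term is $\min\{1/K,C^+/K^2\}$ and the third term is absent. The coefficient $C^+$ is at most the concentrability constant that Singh et al. already assume.
3. For the class of methods and the parameter range in Theorem 4.1, we prove a lower bound of $\Omega(\min\{1/K,\Lambda^2/(K^3\log^2(2KN_T))\})$. It allows randomization and an exact subroutine. We also show that $\min\{1/K,C^+/K^2\}$ is optimal, for fixed $\gamma$, among mixtures of $K$ deterministic policies.

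The gain comes from the fact that visitation probabilities sum to at most one, so few goals can carry large mass. We use a cutting-plane method that pays logarithmically for these goals and a small total amount for all the others.

### 1.1 Prior Works

**Convex Reinforcement Learning.** Hazan et al. (2019) optimize smooth functions of the state distribution with $\tilde O(1/\epsilon)$ planning calls. Zahavy et al. (2021) develop the dual viewpoint that we use. Linearly convergent Frank–Wolfe variants have constants that depend on the geometry of the polytope (Lacoste-Julien and Jaggi, 2015). Lin et al. (2026) bound the number of trajectories under linear function approximation, which is a different resource from the number of rounds.

**Dual Methods for Constrained MDPs.** Li et al. (2021) and Ying et al. (2021) smooth the dual with entropy and then accelerate. For our objective this gives condition number $O(\Lambda/\epsilon)$, and hence the rate $\tilde O(\Lambda/K^2)$. This is the best dimension-free rate we know how to obtain from earlier work. Our bound is smaller whenever $K>\Lambda$, which is also when smoothing improves on Frank–Wolfe. Generic acceleration accumulates oracle errors (Devolder et al., 2014). Gladin et al. (2022) use cutting planes, at a cost at least linear in the dual dimension, here $|\mathcal S^+|$.

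**Rates Beyond Acceleration.** Liu et al. (2023) obtain cube-root complexity for quadratics whose Hessian has bounded trace, with an extension that depends on a Hessian Lipschitz constant. Karmarkar et al. (2026) solve matrix games with $\tilde O(\epsilon^{-2/3})$ matrix–vector products. Our subroutine does not supply products with a fixed matrix, and the Hessian of our smoothed dual can change rapidly.

**Other Related Works.** Several ingredients are borrowed.

- Cutting at a mean is the center-of-gravity method of Levin (1965) and Newman (1965).
- Log-determinant bounds from Gaussian priors appear in Kakade et al. (2005).
- Bubeck and Lee (2016) combine cutting-plane centers with gradient methods. Our combination draws on linear coupling (Allen-Zhu and Orecchia, 2017) and on the serious and null steps of bundle methods.
- Our mixture weights are accuracy certificates (Nemirovski et al., 2010), and $C^+$ is a goal-only version of coverability (Xie et al., 2023).
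- The analysis of Fitted-Q Iteration adapts Munos and Szepesvári (2008) and Geist et al. (2019).
- The lower bounds build on combination locks, staggered-offset constructions (Guzmán and Nemirovski, 2015), and the sparsity argument of Jaggi (2013).

## 2 Preliminaries

**MDP.** The state set $\mathcal S$ and action set $\mathcal A$ are finite, with $|\mathcal A|\ge2$. The transition kernel is $P$, the start distribution is $\rho_0$, and the discount is $\gamma\in(0,1)$. A goal in $\mathcal S^+\subseteq\mathcal S$ is recognized when it is visited. Vectors in $\mathbb R^{\mathcal S^+}$ are extended by zero to other states. We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B(c,R)$ for a closed ball. In theorems and proofs, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

**Policy & Policy Mixture.** Policies are stationary and may be stochastic. Let $d[\pi](s)=(1-\gamma)\sum_t\gamma^t\Pr[s_t=s\mid\pi]$, and let $x[\pi]$ be its restriction to $\mathcal S^+$. A mixture draws one policy per episode, so $d$ and $x$ extend linearly. Define

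$$\mathsf D(\pi\|\nu)=\mathbb E_{s\sim d[\pi]}\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\nu(\cdot|s)\big),\qquad C^+=\max\Big\{1,\sum_{s\in\mathcal S^+}\max_\pi d[\pi](s)\Big\}.$$

**RL Subroutine.** A call $\mathrm{RL}(r,\nu,\tau)$ takes a reward $r\in\mathbb R^{\mathcal S^+}$, a reference policy $\nu$ of full support, and a temperature $\tau\ge0$. It approximately maximizes

$$L(\pi)=\langle r,x[\pi]\rangle-\tau\mathsf D(\pi\|\nu).$$

For $\tau=0$, its answer $\mu$ is *$\eta$-accurate* if $L(\mu)\ge\max_\pi L(\pi)-\eta\|r\|_\infty$. For $\tau>0$, we require that $\mu$ have full support and satisfy

$$|L(\mu)-L(\pi)-\tau\mathsf D(\pi\|\mu)|\le\eta\|r\|_\infty\quad\text{for all }\pi.\tag{1}$$

Condition (1) is stronger than near-optimality. The exact regularized solution satisfies it with $\eta=0$, and Lemma 3.6 verifies it for Fitted-Q Iteration.

**Rounds.** A round consists of one call and at most $N_T$ trajectories. Our algorithm runs the returned policy $\mu$ and estimates $x[\mu]$ by

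$$\hat x(s)=\frac{1-\gamma}{N_T}\sum_{i=1}^{N_T}\sum_{t=0}^{H-1}\gamma^t\,\mathbb I\{s^i_t=s\}.$$

### 2.1 Optimization Objective

In this notation, $Z(\bar\pi)=\langle\mathbf1,x[\bar\pi]\rangle-\frac12\|x[\bar\pi]\|^2$. Let $Z^*$ be its maximum, attained at the vector $x^*$, and let $h(\bar\pi)=Z^*-Z(\bar\pi)$. We work with the convex dual function

$$\Phi(y)=\max_\pi\langle\mathbf1-y,x[\pi]\rangle+\tfrac12\|y\|^2.$$

**Lemma 2.1.** *Every mixture $\bar\pi$ and vector $y$ satisfy*
$$h(\bar\pi)\ge\tfrac12\|x[\bar\pi]-x^*\|^2,\qquad\Phi(y)-Z^*\ge\tfrac12\|y-x^*\|^2.$$

*Proof.* For the first inequality, expand $Z$ around $x^*$ and use the optimality condition $\langle\mathbf1-x^*,x[\bar\pi]-x^*\rangle\le0$. For the second, use $\Phi(y)\ge\langle\mathbf1-y,x^*\rangle+\frac12\|y\|^2$. ∎

## 3 Algorithm

The algorithm searches for $x^*$ in balls of decreasing radius. Within each ball it maintains a density $p$. To *cut with $a$* at the mean $v$ of $p$ means to multiply $p(y)$ by

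$$\exp\big(-[1+\langle a,y-v\rangle]_+^2\big)$$

and renormalize. This preserves log-concavity.

**Algorithm 1: Goal Coverage by Gaussian Cuts**

*Input:* $K$, $N_T$, $H$, and a mode, greedy or soft. *Initialize:* $c=0$, $R=4$. Repeat the following *phase*.

1. Set $\alpha=R^2/128$. In soft mode, also set $\tau=\alpha/\log|\mathcal A|$, $\kappa=\alpha/\Lambda$ and $\nu=\mathrm{RL}(\mathbf1-c,\mathrm{unif},\tau)$.
2. For $n=128,256,\dots$, run Algorithm 2 afresh to obtain records $(u_k,\mu_k,\hat x_k,g_k)$. Find a probability vector $\lambda$ minimizing the left side of (2). Leave this loop as soon as both of the following hold:
$$\max_{y\in\mathcal B(c,R)}\sum_k\lambda_k\langle g_k,u_k-y\rangle\le2\alpha,\tag{2}$$
$$\Big\|\sum_k\lambda_k\hat x_k-c\Big\|\le2R.\tag{3}$$
3. Store the mixture that puts weight $\lambda_k$ on $\mu_k$. Set $c\leftarrow\sum_k\lambda_ku_k$ and $R\leftarrow R/2$.

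Stop when a $(K+1)$st round would be needed. Return the last stored mixture, or the first policy computed if none was stored.

**Algorithm 2: An Attempt with $n$ Cuts**

*Initialize:* $p=\mathcal N(c,(4R^2/n)I)$, $b=c$, $\omega=\Lambda/n$. Until $n$ cuts have been made, let $v$ be the mean of $p$ and apply the first case that fits.

1. If $\|v-c\|>2R$, make a *boundary cut* with $a=(v-c)/(R\|v-c\|)$. This uses no round.
2. In greedy mode, set $u=v$ and $\mu=\mathrm{RL}(\mathbf1-u,\mathrm{unif},0)$. Estimate $\hat x$, set $g=u-\hat x$, and record $(u,\mu,\hat x,g)$. Cut with $a=g/\alpha$.
3. In soft mode, set $u=(nb+v)/(n+1)$ and $\mu=\mathrm{RL}(c-u,\nu,\tau)$. Estimate $\hat x$, set $g=u-\hat x$, and record $(u,\mu,\hat x,g)$. Define
$$w(s)=\hat x(s)+|g(s)|+\omega+\kappa,\qquad\chi=\sum_s\frac{g(s)^2}{w(s)},\qquad\Delta(s)=\frac{\kappa g(s)}{2w(s)}.$$
   - If $\langle g,v-u\rangle\le\alpha\big(\frac\chi{8\omega}-1\big)$, make a *descent step*: replace $b$ by the projection of $u-\Delta$ onto $\mathcal B(c,2R)$.
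   - Otherwise cut with $a=g\big/\big(\alpha(1+\frac\chi{8\omega})\big)$.

The vector $v-c$ lies in the span of the earlier cuts. Hence $c,v,u$ and $b$ are supported on goals already seen, and $\mathcal S^+$ need not be enumerated. Finding $v$ requires integrating a log-concave density in at most $K$ dimensions. We count rounds and treat this computation as exact.

In soft mode, the reward $c-u$ has size $O(R)$. The subroutine's error therefore shrinks with the radius, which prevents it from accumulating.

The first lemma limits the number of cuts that a point can survive.

**Lemma 3.1** (proved in Supplementary A). *Suppose an attempt makes cuts $a_1,\dots,a_n$ at $v_1,\dots,v_n$, and some $y\in\mathcal B(c,R)$ satisfies $\langle a_t,v_t-y\rangle\ge1$ for all $t$. Then, for every decomposition $a_t=a_t'+a_t''$,*

$$n\le16R\sum_s\Big(\frac1n\sum_ta_t'(s)^2\Big)^{1/2}+64R^2\max_t\|a_t''\|^2.$$

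A boundary cut has norm $1/R$ and satisfies the hypothesis for every $y\in\mathcal B(c,R)$. Since $n\ge128$, every attempt therefore produces at least one record.

The next two lemmas assume that every call is $\eta$-accurate and that every estimate satisfies $\|\hat x-x[\mu]\|\le\zeta$.

**Lemma 3.2** (proved in Supplementary B). *Let $\lambda$ satisfy (2), let $\bar\pi$ be the corresponding mixture, and put $\bar u=\sum_k\lambda_ku_k$ and $\xi=3\alpha+42\eta+3R\zeta$.*

1. *If (3) holds, then $h(\bar\pi)=O(R^2+\eta+\zeta^2)$.*
2. *If $\|c-x^*\|\le R/2$ and $\xi\le R^2/8$, then (3) holds and $\Phi(\bar u)-Z^*\le\xi$.*

**Lemma 3.3** (proved in Supplementary C). *There are absolute constants $c_0,c_1>0$ with the following property. Put*

$$\bar n(R)=\begin{cases}c_1\min\{\sqrt{C^+}/R,\;1/R^2\}&\text{in greedy mode},\\c_1(\Lambda/R)^{2/3}&\text{in soft mode}.\end{cases}$$

*Suppose a phase starts with $\Phi(c)-Z^*\le R^2/8$, $\zeta\le c_0R$ and $\eta\le c_0R^2$. In soft mode, suppose also that $\eta\le c_0R^{5/3}\Lambda^{-2/3}$. Then the phase needs $O(\bar n(R))$ rounds, and its new center $c'$ satisfies $\Phi(c')-Z^*\le R^2/32$.*

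In soft mode, descent steps reduce a smoothed dual function, so there are only $O(n)$ of them. Every other round of the attempt yields a cut that is small relative to $x^*$, and Lemma 3.1 limits the number of such cuts.

**Fitted-Q Iteration (FQI).** The subroutine can be implemented as follows. If $r=0$, return $\nu$. Otherwise rescale to $\tilde r=(r+\|r\|_\infty)/(2\|r\|_\infty)$ on $\mathcal S$ and $\tilde\tau=\tau/(2\|r\|_\infty)$. Define

$$V_f(s)=\tilde\tau\log\sum_a\nu(a|s)e^{f(s,a)/\tilde\tau},\qquad\mathcal Tf=\tilde r+\gamma PV_f,$$

with $V_f(s)=\max_af(s,a)$ when $\tau=0$.

Let $\mathcal F$ be a class of functions into $[0,V_{\max}]$, where $V_{\max}=1/(1-\gamma)$, with pseudo-dimension $\dim_{\mathcal F}$. Start from any $f_0\in\mathcal F$. For $i=1,\dots,N_{\rm FQI}$, fit $f_i\in\mathcal F$ by least squares to the targets $\tilde r(s)+\gamma V_{f_{i-1}}(s')$. Each fit uses $N\ge2$ fresh independent transitions with $(s,a)\sim\varrho$. For the last iterate $f$, return $\mu\propto\nu e^{f/\tilde\tau}$, or a greedy policy when $\tau=0$.

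**Assumption 3.4** (Concentrability). For all $\pi,s,a$, we have $d[\pi](s)\pi(a|s)\le C\varrho(s,a)$.

Summing over actions and goals shows that $C^+\le C$.

**Assumption 3.5** (Inherent Bellman Error). The operator $\mathcal T$ of every call made satisfies $\inf_{f'\in\mathcal F}\|f'-\mathcal Tf\|_{2,\varrho}\le\epsilon_{\rm approx}$ for all $f\in\mathcal F$.

These are the two assumptions of Singh et al., imposed on our data distribution and our calls. In soft mode the second concerns regularized Bellman operators.

**Lemma 3.6** (proved in Supplementary D). *Under Assumptions 3.4 and 3.5, with probability at least $1-\delta$, all $K$ calls to FQI are $\eta$-accurate for*

$$\eta=O\left(\frac{\gamma^{N_{\rm FQI}}}{1-\gamma}+\frac{\sqrt C}{(1-\gamma)^{3/2}}\left(\epsilon_{\rm approx}+V_{\max}\sqrt{\frac{\dim_{\mathcal F}\log N+\log(eKN_{\rm FQI}/\delta)}N}\right)\right).$$

**Theorem 3.7** (proved in Supplementary E). *Suppose that, with probability at least $1-\delta$, every call is $\eta$-accurate. Then, with probability at least $1-2\delta$, the output of Algorithm 1 satisfies the following bound.*

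*In soft mode,*
$$h(\bar\pi)=O\Big(\frac{\Lambda^2}{K^3}+\eta+\Lambda^{4/5}\eta^{6/5}+\gamma^{2H}+\frac{\log(eK/\delta)}{N_T}\Big).$$

*In greedy mode,*
$$h(\bar\pi)=O\Big(\min\Big\{\frac1K,\frac{C^+}{K^2}\Big\}+\eta+\gamma^{2H}+\frac{\log(eK/\delta)}{N_T}\Big).$$

The algorithm does not need to know $\eta$ or $C^+$. The term $\Lambda^{4/5}\eta^{6/5}$ is at most $\eta$ once $\eta\le\Lambda^{-4}$. The errors from estimating goal frequencies are squared relative to the DDGC bound. The statistical error of FQI remains inside $\eta$.

## 4 Lower Bounds

A *reweighting method* proceeds for $K$ rounds. In each round it chooses any reward in $\mathbb R^{\mathcal S^+}$, any temperature $\tau>0$, and a reference that is either uniform or a previously returned policy. The subroutine solves this problem exactly. The method then observes the goal visits in at most $N_T$ trajectories, each generated by a returned policy of its choice. It does not inspect the policies in any other way. Finally, it outputs a mixture of them.

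All choices may be adaptive and randomized, and computation is unrestricted. An unregularized call can be answered to arbitrary accuracy with a small temperature. With this convention, the class contains the outer loop of DDGC, started from the uniform policy, and both modes of Algorithm 1.

**Theorem 4.1** (proved in Supplementary F). *Let $\ell=\log(4000K^2N_T)$. Suppose $\gamma\ge1/2$, $|\mathcal A|\ge40K$ and $\Lambda\ge2\ell$. For every reweighting method, there is a finite MDP with this discount and action set on which*

$$\mathbb E\,h(\bar\pi)=\Omega\Big(\min\Big\{\frac1K,\frac{\Lambda^2}{K^3\ell^2}\Big\}\Big).$$

For example, take $K\ge2$, $N_T=K^4$ and $H$ large. In this parameter range, the better of our two modes is within a factor $O(\log^2K)$ of the lower bound, including its dependence on the horizon and the number of actions.

**Proposition 4.2** (proved in Supplementary G). *For all integers $1\le M\le K$, there is an MDP with $C^+\le2M$ in which every mixture of $K$ deterministic policies has gap at least $\gamma^2M/(32K^2)$.*

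## 5 Conclusion

A KL-regularized subroutine reduces the optimization error for Gini goal coverage from order $1/K$ to order $\Lambda^2/K^3$. Theorem 4.1 shows that reweighting methods cannot improve this exponent in general. The lower bound does not cover methods that learn a model or edit policies directly. We have not optimized constants or arithmetic cost, and we make no empirical claims.

# Supplementary Materials

## A Proof of Lemma 3.1

We use Grünbaum's inequality for log-concave densities: every halfspace containing the mean has probability at least $1/e$ (Lovász and Vempala, 2007).

Put $\sigma^2=4R^2/n$ and $\ell_t(z)=[1+\langle a_t,z-v_t\rangle]_+^2$. Let

$$W_t=\mathbb E_{z\sim\mathcal N(c,\sigma^2I)}\exp\Big(-\sum_{i\le t}\ell_i(z)\Big).$$

On a halfspace containing $v_t$ we have $\ell_t\ge1$. Therefore $W_t/W_{t-1}\le1-e^{-1}(1-e^{-1})\le e^{-1/4}$, and $W_n\le e^{-n/4}$.

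The hypothesis gives $\ell_t(y+z)\le\langle a_t,z\rangle^2$. Recenter the integral at $y$ and average over $z$ and $-z$. With $z\sim\mathcal N(0,\sigma^2I)$,

$$\begin{aligned}W_n&\ge e^{-\|y-c\|^2/(2\sigma^2)}\,\mathbb E\Big[\cosh\Big(\frac{\langle z,y-c\rangle}{\sigma^2}\Big)e^{-\sum_t\langle a_t,z\rangle^2}\Big]\\&\ge e^{-n/8}\det\Big(I+2\sigma^2\sum_ta_ta_t^\top\Big)^{-1/2}.\end{aligned}$$

Comparing the two bounds and applying Hadamard's determinant inequality gives

$$n\le4\sum_s\log\Big(1+\frac{8R^2}n\sum_ta_t(s)^2\Big).$$

Finally, use $a_t(s)^2\le2a_t'(s)^2+2a_t''(s)^2$ and $\log(1+X+Y)\le\sqrt X+Y$ for $X,Y\ge0$. ∎

## B Proof of Lemma 3.2

Every query $u$ lies in $\mathcal B(c,2R)$. The radii sum to at most $8$, so all centers and queries have norm at most $16$. In particular, $\|\mathbf1-c\|_\infty$ and $\|\mathbf1-u\|_\infty$ are at most $17$.

We first show that every record satisfies

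$$\langle\mathbf1-u,x[\mu]\rangle\ge\max_\pi\langle\mathbf1-u,x[\pi]\rangle-\alpha-42\eta.\tag{4}$$

In greedy mode this is immediate. In soft mode, apply (1) to the call that produced $\nu$, and use $0\le\tau\mathsf D(\pi\|\mathrm{unif})\le\alpha$. As $\pi$ varies, the quantity

$$E(\pi)=\langle\mathbf1-c,x[\pi]\rangle+\tau\mathsf D(\pi\|\nu)\tag{5}$$

stays in an interval of length $\alpha+34\eta$. The objective $L$ of the call that produced $\mu$ satisfies $\langle\mathbf1-u,x[\pi]\rangle=L(\pi)+E(\pi)$. By (1), $\mu$ maximizes $L$ to within $2R\eta\le8\eta$. This proves (4).

Write $x_k=x[\mu_k]$ and $\bar x=x[\bar\pi]$. For $y\in\mathcal B(c,R)$, (4) and convexity of the squared norm give

$$\Phi(u_k)\le\alpha+42\eta+\langle\mathbf1-y,x_k\rangle+\tfrac12\|y\|^2+\langle u_k-x_k,u_k-y\rangle.$$

The last term is at most $\langle g_k,u_k-y\rangle+3R\zeta$. Averaging and using (2),

$$Z^*\le\Phi(\bar u)\le Z(\bar\pi)+\xi+\tfrac12\|y-\bar x\|^2\quad\text{for all }y\in\mathcal B(c,R).\tag{6}$$

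For part 1, take $y=c$ and use $\|c-\bar x\|\le2R+\zeta$.

For part 2, let $D=\|\bar x-x^*\|$ and suppose $D>R/2$. Choose $y$ on the segment from $x^*$ to $\bar x$, at distance $R/2$ from $x^*$. Then $y\in\mathcal B(c,R)$, so Lemma 2.1 and (6) imply

$$\xi\ge\tfrac12D^2-\tfrac12(D-R/2)^2>R^2/8,$$

a contradiction. Hence $\bar x\in\mathcal B(c,R)$. The bound on $\xi$ implies $\zeta\le R$, so (3) holds. Taking $y=\bar x$ in (6) gives $\Phi(\bar u)-Z^*\le\xi$. ∎

## C Proof of Lemma 3.3

By Lemma 2.1, $\|c-x^*\|\le R/2$. Thus every query has $\|u-x^*\|\le5R/2$. We choose $c_1$ in Step 1, assuming only $\zeta\le R/2$. We then choose $c_0$ sufficiently small in terms of $c_1$.

**Step 1: a completed attempt with $n>\bar n(R)$ satisfies (2).**

Suppose (2) fails. By the minimax theorem, some $y\in\mathcal B(c,R)$ has $\langle g,u-y\rangle>2\alpha$ for every record.

This point satisfies the hypothesis of Lemma 3.1. That is clear for boundary cuts and greedy cuts. For a soft cut, the descent test failed, so

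$$\langle g,v-y\rangle>\alpha\Big(\frac\chi{8\omega}-1\Big)+2\alpha=\alpha\Big(1+\frac\chi{8\omega}\Big).$$

It remains to decompose the cuts. For boundary cuts take $a'=0$, so that $\|a''\|=1/R\le3R/\alpha$.

*Greedy mode.* Take $a'=(x^*-x[\mu])/\alpha$. Then $\|a''\|\le(5R/2+\zeta)/\alpha\le3R/\alpha$. With $M(s)=\max_\pi d[\pi](s)$, we have $|a'(s)|\le M(s)/\alpha$ and $\|a'\|_1\le2/\alpha$. Cauchy–Schwarz gives

$$\sum_s\Big(\frac1n\sum_ta_t'(s)^2\Big)^{1/2}\le\sum_s\Big(\frac{M(s)}{\alpha n}\sum_t|a_t'(s)|\Big)^{1/2}\le\frac{\sqrt{2C^+}}\alpha.$$

Lemma 3.1 yields $n=O(1+\sqrt{C^+}/R)$. Alternatively, taking $a'=0$ and using $\|a\|\le(\sqrt2+3R)/\alpha$ yields $n=O(1+1/R^2)$.

*Soft mode.* Let $g'$ be the restriction of $g$ to $G=\{s:w(s)\le2x^*(s)\}$, and let $g''=g-g'$. Split $a$ in the same way.

By the definition of $G$, we have $\sum_{s\in G}g(s)^2/x^*(s)\le2\chi$. Since $(1+\chi/(8\omega))^2\ge\chi/(2\omega)$, it follows that $\sum_{s\in G}a'(s)^2/x^*(s)\le4\omega/\alpha^2$. Cauchy–Schwarz and $\|x^*\|_1\le1$ now give

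$$\sum_s\Big(\frac1n\sum_ta_t'(s)^2\Big)^{1/2}\le\frac{2\sqrt\omega}\alpha.$$

For the other part, $\hat x=u-g$ and $\kappa\le R/2$ imply $w(s)\le x^*(s)+2|g(s)|+\omega+3R$. Outside $G$ we have $x^*(s)<w(s)/2$, so $w(s)\le4\|g''\|+2\omega+6R$. Consequently,

$$\|g''\|^2\le\chi\big(4\|g''\|+2\omega+6R\big).$$

Solving gives $\|g''\|\le4\chi+\sqrt{\chi(2\omega+6R)}\le5\chi+\omega+3R$. Hence $\|a''\|\le(40\omega+3R)/\alpha$. Substituting $\omega=\Lambda/n$ into Lemma 3.1,

$$n=O\Big(\frac1R\sqrt{\frac\Lambda n}+\frac{\Lambda^2}{n^2R^2}+1\Big).$$

Since $R\le4$ and $\Lambda\ge\log2$, this implies $n=O((\Lambda/R)^{2/3})$.

In both modes, a sufficiently large $c_1$ therefore gives $n\le\bar n(R)$. We also take $c_1$ large enough that $\bar n(R)\ge128$ for all $R\le4$.

**Step 2: a soft attempt with $n\le2\bar n(R)$ makes at most $36n$ descent steps.**

The hypotheses give $\zeta/\omega\le4c_0c_1$ and $nR\eta\le2c_0c_1R^2$. For small enough $c_0$, we thus have

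$$\zeta\le\omega,\qquad34\eta\le\alpha,\qquad4R\zeta+\frac{\alpha\zeta^2}{2\omega^2}+2nR\eta\le\frac\alpha2.\tag{7}$$

Define the smoothed dual

$$\psi(y)=\max_\pi\big\{\langle c-y,x[\pi]\rangle-\tau\mathsf D(\pi\|\nu)\big\}+\tfrac12\|y\|^2.$$

By (5), $\Phi-\psi$ takes values in an interval of length at most $2\alpha$. Since $R^2/8=16\alpha$,

$$0\le\Phi(y)-Z^*\le18\alpha+\psi(y)-\psi(c)\quad\text{for all }y.\tag{8}$$

Fix a descent step. Let $L$ be the objective of its call, and put $x=x[\mu]$ and $\psi_0=L(\mu)+\frac12\|u\|^2$. Evaluate the maximum defining $\psi(b)$ at $\mu$, and use $u-b=(v-u)/n$ and $\|v-u\|\le4R$. This gives

$$\psi_0\le\psi(b)+\langle u-x,u-b\rangle\le\psi(b)+\frac{\langle g,v-u\rangle+4R\zeta}n.\tag{9}$$

Next we bound $\psi(u-\Delta)$. Joint convexity, data processing and the chain rule for KL give, for every $\pi$,

$$\begin{aligned}\mathrm{KL}(d[\pi]\|d[\mu])&\le(1-\gamma)\sum_t\gamma^t\sum_{i<t}\mathbb E_\pi\mathrm{KL}\big(\pi(\cdot|s_i)\|\mu(\cdot|s_i)\big)\\&=\frac\gamma{1-\gamma}\mathsf D(\pi\|\mu).\end{aligned}$$

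Recall that $\kappa=(1-\gamma)\tau$. The Gibbs variational inequality then yields

$$\langle\Delta,x[\pi]\rangle-\tau\mathsf D(\pi\|\mu)\le\kappa\log\mathbb E_{s\sim d[\mu]}e^{\Delta(s)/\kappa}\le\langle\Delta,x\rangle+\frac1\kappa\sum_sx(s)\Delta(s)^2.$$

The last step uses $|\Delta(s)|\le\kappa/2$ and $e^z\le1+z+z^2$ for $|z|\le1$. Combining this with (1),

$$\psi(u-\Delta)\le\psi_0+2R\eta-\langle u-x,\Delta\rangle+\frac1\kappa\sum_s\Big(x(s)+\frac\kappa2\Big)\Delta(s)^2.$$

Because $\zeta\le\omega$, we have $x(s)+\kappa/2\le w(s)$. The final term is therefore at most $\kappa\chi/4$. Also $\langle g,\Delta\rangle=\kappa\chi/2$, and

$$|\langle\hat x-x,\Delta\rangle|\le\frac{\kappa\zeta}2\sqrt{\frac\chi\omega}\le\frac{\kappa\chi}8+\frac{\kappa\zeta^2}{2\omega}.$$

Combine these bounds with (9), and use $n\kappa=\alpha/\omega$:

$$n\big(\psi(u-\Delta)-\psi(b)\big)\le\langle g,v-u\rangle-\frac{\alpha\chi}{8\omega}+4R\zeta+\frac{\alpha\zeta^2}{2\omega^2}+2nR\eta\le-\frac\alpha2.$$

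The last inequality follows from the descent test and (7).

Inductively, $\psi(u-\Delta)\le\psi(b)\le\psi(c)$. By (8) and Lemma 2.1, $u-\Delta$ is within distance $R$ of $x^*$, so the projection does not move it. Each descent step thus decreases $\psi(b)$ by at least $\alpha/(2n)$. By (8), the total decrease is at most $18\alpha$. There are at most $36n$ descent steps.

**Step 3: the phase ends.**

For small enough $c_0$, we have $\xi\le4\alpha=R^2/32$. By Lemma 3.2, any attempt satisfying (2) also satisfies (3) and produces the required center. By Step 1, this happens for some $n\le2\bar n(R)$. Each attempt up to that point uses at most $37n$ rounds. Summing over the doubling values of $n$, and including the call for $\nu$, gives $O(\bar n(R))$ rounds. ∎

## D Proof of Lemma 3.6

We use the following standard least-squares bound (Györfi et al., 2002, Chapters 9 and 11). Suppose targets and predictors lie in $[0,V_{\max}]$, and the regression function is $f^\circ$. With probability at least $1-\delta'$, the fit $\hat f$ from $N$ independent samples satisfies

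$$\|\hat f-f^\circ\|_2^2=O\Big(\inf_{f\in\mathcal F}\|f-f^\circ\|_2^2+V_{\max}^2\frac{\dim_{\mathcal F}\log N+\log(e/\delta')}N\Big).$$

Apply it conditionally to each fit, with $\delta'=\delta/(KN_{\rm FQI})$. With probability at least $1-\delta$, every residual $z_i=f_i-\mathcal Tf_{i-1}$ has $\|z_i\|_{2,\varrho}\le\epsilon_{\rm reg}$. Here $\epsilon_{\rm reg}$ is a constant times the inner parenthesis in Lemma 3.6.

**Error propagation.** Let $\|f\|_{(t)}$ be the supremum of $\mathbb E|f(s_t,a_t)|$ over time-dependent policies. Every such policy has the same discounted state-action distribution as some stationary policy (Puterman, 1994, Section 6.9). Assumption 3.4 and Cauchy–Schwarz therefore give

$$\|z_i\|_{(t)}\le\beta\gamma^{-t/2},\qquad\beta=\epsilon_{\rm reg}\sqrt{C/(1-\gamma)}.$$

Put $e_i=f_i-\mathcal Tf_i$. Then $e_{i+1}=z_{i+1}+\mathcal Tf_i-\mathcal Tf_{i+1}$ and $f_{i+1}-f_i=z_{i+1}-e_i$. Since $|V_f-V_{f'}|\le\max_a|f-f'|$,

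$$\|e_{i+1}\|_{(t)}\le2\beta\gamma^{-t/2}+\gamma\|e_i\|_{(t+1)}.$$

Unroll this recursion from $|e_0|\le V_{\max}$ and sum over $t$ with weights $(1-\gamma)\gamma^t$. Write $\mathbb E^\pi$ for expectation under the discounted state-action distribution of $\pi$. The final residual $e=f-\mathcal Tf$ satisfies

$$\sup_\pi\mathbb E^\pi|e|\le\gamma^{N_{\rm FQI}}V_{\max}+\frac{8\beta}{1-\gamma}=:\bar e.$$

**Accuracy.** Telescoping gives

$$\mathbb E^\pi[\tilde r+e]=(1-\gamma)\mathbb E_{\rho_0}V_f+\mathbb E^\pi[f-V_f].$$

If $\tau=0$, the last term is nonpositive and vanishes for $\pi=\mu$. Thus $\mu$ is $2\bar e$-optimal for $\tilde r$.

If $\tau>0$, then $f-V_f=\tilde\tau\log(\mu/\nu)$, so

$$\mathbb E^\pi\tilde r-\tilde\tau\mathsf D(\pi\|\nu)+\tilde\tau\mathsf D(\pi\|\mu)=(1-\gamma)\mathbb E_{\rho_0}V_f-\mathbb E^\pi e.$$

Subtract this identity from the same identity for $\pi=\mu$. Undoing the rescaling proves accuracy with $\eta=4\bar e$ in both cases. For the fixed point $f=\mathcal Tf$, the same calculation proves (1) with $\eta=0$. ∎

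## E Proof of Theorem 3.7

Given the past, $\hat x$ is an average of $N_T$ independent nonnegative vectors of $\ell_1$ norm at most one. Its bias has norm at most $\gamma^H$, and $\mathbb E\|\hat x-\mathbb E\hat x\|\le N_T^{-1/2}$. Replacing one trajectory changes $\hat x$ by at most $\sqrt2/N_T$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$ every estimate has error at most

$$\zeta=\gamma^H+\frac{1+\sqrt{\log(K/\delta)}}{\sqrt{N_T}}.$$

Assume this event and the accuracy of all calls. Let $\epsilon$ be a sufficiently large absolute constant times the bound claimed for the chosen mode. If $\epsilon>16$, the claim follows from $h\le1$.

Otherwise, every phase with $R^2\ge\epsilon$ meets the error conditions of Lemma 3.3. Initially $\Phi(0)-Z^*\le1\le4^2/8$, and the lemma preserves its condition on the center when the radius is halved.

Let $R_*$ be the smallest radius in the sequence with $R_*^2\ge\epsilon$. The values $\bar n(R)$ grow geometrically, so the phases through radius $R_*$ need $O(\bar n(R_*))$ rounds in total. This is at most $K$ by the choice of $\epsilon$.

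The output therefore comes from a completed phase with $R^2\le R_*^2<4\epsilon$. Part 1 of Lemma 3.2 applies to every completed phase. It gives $h(\bar\pi)=O(\epsilon+\eta+\zeta^2)=O(\epsilon)$. ∎

## F Proof of Theorem 4.1

The instance hides small bonuses behind a combination lock. A policy that is insensitive to the bonuses almost never opens the lock. A policy that is sensitive to them reveals few new bonuses.

**The instance.** Set

$$A=|\mathcal A|,\quad m=40K,\quad J=\Big\lceil\frac1{1-\gamma}\Big\rceil,\quad p=\min\Big\{1,\frac\Lambda{2m\ell}\Big\},\quad q=p\gamma^{J+2}.$$

Since $\gamma\ge1/2$, we have $q\ge p/32$. Draw $B_1,\dots,B_m\in[0,1]$ independently with distribution function $F(t)=e^{t-1}$ on $[0,1]$. This law has an atom at zero and mean $1/e$.

The goals are absorbing states $o_0,\dots,o_m$. There is also an absorbing non-goal sink. The remaining states are $s_0,\dots,s_J$, $s'_0,\dots,s'_J$, $z$ and $z'$. The process starts at $s_0$.

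- At $s_j$ with $j<J$, action 1 leads to $s_{j+1}$ and all other actions lead to $s'_{j+1}$. At $s'_j$ with $j<J$, all actions lead to $s'_{j+1}$.
- From $s_J$ and $s'_J$, the process moves with probability $p$ to $z$ and $z'$ respectively. Otherwise it moves to the sink.
- At $z$, action $i\le m$ leads to $o_i$ with probability $1/2$, to $o_0$ with probability $qB_i/m$, and otherwise to the sink. The other actions lead to the sink.
- The state $z'$ behaves like $z$ with every $B_i$ replaced by zero.

For a mixture, let $pw_i$ be the probability of reaching $z$ and taking action $i$. The goals $o_1,\dots,o_m$ have total discounted mass at most $q/2$, and $x(o_i)\ge qw_i/2$. Also $x(o_0)=(q^2/m)\sum_iw_iB_i$. Hence

$$Z\le\frac q2+q^2\sum_{i=1}^m\Big(\frac{w_iB_i}m-\frac{w_i^2}8\Big).\tag{10}$$

The policy that always reaches $s_J$ and chooses $i\le m$ uniformly at $z$ shows that

$$\mathbb EZ^*\ge\frac q2+\frac{q^2}m\Big(\frac1e-\frac18-\frac1{2m}\Big).\tag{11}$$

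**The returned policies.** Every returned policy maximizes $\langle\theta,x[\pi]\rangle-\mathsf D(\pi\|\mathrm{unif})$ for a vector $\theta$ known to the method. This follows by induction from (1) with $\eta=0$: a call with reward $r$, temperature $\tau$ and a reference with parameter $\theta'$ has parameter $\theta'+r/\tau$.

This policy chooses actions with probability proportional to $e^{Q(s,a)}$, where $Q=\theta+\gamma PV$ and $V=\log(A^{-1}\sum_ae^Q)$. For $i\le m$,

$$X_i:=Q(z,i)=X_i^0+\sigma B_i,\qquad X_i^0=\frac{\gamma\theta(o_i)}{2(1-\gamma)},\qquad\sigma=\frac{\gamma q\theta(o_0)}{m(1-\gamma)}.$$

Put $D_j=V(s_j)-V(s'_j)$. Then

$$D_J=\gamma p\big(V(z)-V(z')\big)\le p\sigma_+,\qquad D_j=\log\big(1-A^{-1}+A^{-1}e^{\gamma D_{j+1}}\big).$$

Action 1 has probability $e^{\gamma D_{j+1}}/(A-1+e^{\gamma D_{j+1}})$ at $s_j$. Thus every $D_j$, and the probability $U$ of reaching $s_J$, increases with $D_J$. Moreover,

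$$\log U=-J\log A+\gamma D_J-D_0-(1-\gamma)\sum_{j=1}^{J-1}D_j.$$

It follows that $\log U$, and hence $U\le1$, is 1-Lipschitz in $D_J$. At $D_J=0$ we have $U=A^{-J}\le e^{-\Lambda}$.

Call a round *warm* if $\sigma\le m\ell$, and *cold* otherwise. In a warm round,

$$U\le e^{pm\ell-\Lambda}\le e^{-\Lambda/2}\le e^{-\ell}.$$

**An ideal experiment.** In a warm round, reveal no bonuses. In a cold round, reveal the set $I=\{i\le m:X_i\ge\max_{j\le m}X_j-\ell\}$ and its bonuses. For each round, form a surrogate MDP by setting every bonus not revealed in that round to zero. In the ideal experiment, all trajectories requested from that round's policy are generated in the surrogate MDP, using its optimal regularized policy for the same $\theta$.

For one trajectory, the real and ideal goal observations are within total variation distance $2me^{-\ell}$:

- In a warm round, both processes reach $s_J$ with probability at most $e^{-\ell}$, and they behave identically from $s'_J$.
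- In a cold round, the surrogate lowers $V(z)$ by at most $me^{-\ell}$, so $U$ changes by at most that amount. At $z$, the actions $i\le m$ outside $I$ have total real probability at most $me^{-\ell}$. Every other action has unchanged transitions and at least as much probability in the surrogate.

We can therefore couple the experiments so that the method makes identical choices, except with probability $2mKN_Te^{-\ell}$.

**Few positive bonuses are revealed.** In the ideal experiment, observations depend on the bonuses only through the revealed information. Given the history and that information, the unrevealed $B_i$ are independent. Each has its prior law conditioned on an upper bound.

In a cold round, condition further on the smallest index $i^*$ maximizing $X_i$, and on $B_{i^*}$. For every other unrevealed index, this only adds the upper bound $(X_{i^*}-X_i^0)/\sigma$, possibly strict. Let $t\le1$ be the smallest upper bound now imposed on $B_i$.

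Since $\ell/\sigma<1/m$, a positive $B_i$ can be revealed only if $B_i>(t-1/m)_+$. This has conditional probability

$$1-\frac{F((t-1/m)_+)}{F(t)}\le\frac1m.$$

Including $i^*$, each round reveals at most two new positive bonuses in expectation. Their total number $Y$ satisfies $\mathbb EY\le2K$.

**The gap.** Every summand in (10) is at most $2/m^2$, and it is nonpositive if $B_i=0$. If $i$ is never revealed, then $w_i\le e^{-\ell}$ under every returned policy, and hence under the output mixture. When the coupling succeeds,

$$Z\le\frac q2+\frac{q^2}m\Big(\frac{2Y}m+me^{-\ell}\Big).$$

When it fails, (10) still gives $Z\le q/2+q^2/m$. Together with (11),

$$\mathbb Eh\ge\frac{q^2}m\Big(\frac1e-\frac18-\frac1{2m}-\frac{4K}m-3mKN_Te^{-\ell}\Big)\ge\frac{q^2}{10m}.$$

Here the last three subtracted terms are at most $1/80$, $1/10$ and $3/100$. Some fixed choice of the bonuses has at least this expected gap. Substituting $q\ge p/32$ proves the theorem. ∎

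## G Proof of Proposition 4.2

Choose a power of two $b$ with $2K\le Mb<4K$, and a $b\times b$ Hadamard matrix $\mathsf H$. The start state is not a goal and has actions $(j,i)\in[M]\times[b]$. The goals are absorbing states $(j,k,\pm1)$ with $(j,k)\in[M]\times[b]$. Action $(j,i)$ draws $k$ uniformly and moves to $(j,k,\mathsf H_{ik})$. Each goal has discounted mass at most $\gamma/b$, so $C^+\le2M$.

Let $w_{ji}$ be the distribution of the first action, and let $W_j=\sum_iw_{ji}$. Then

$$x(j,k,\pm1)=\frac\gamma{2b}\Big(W_j\pm\sum_iw_{ji}\mathsf H_{ik}\Big).$$

Orthogonality of the rows of $\mathsf H$ gives

$$Z=\gamma-\frac{\gamma^2}{4b}\Big(\sum_jW_j^2+\sum_{j,i}w_{ji}^2\Big).$$

The uniform distribution minimizes both sums. A mixture of $K$ deterministic policies uses at most $K$ first actions, so $\sum_{j,i}w_{ji}^2\ge1/K$. Its gap is at least

$$\frac{\gamma^2}{4b}\Big(\frac1K-\frac1{Mb}\Big)\ge\frac{\gamma^2}{8bK}\ge\frac{\gamma^2M}{32K^2}.\qquad∎$$
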